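\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\td}{\,\mathrm{d}}
\newcommand{\jx}{\langle x\rangle}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Hermite approximation of equilibrium densities under polynomial drift: Sharp rates beyond the Mehler RKHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hermite kernel embedding that Zhang, Harlim and Li proposed for estimating linear response statistics. Their analysis assumes that the equilibrium density lies in a Mehler reproducing kernel Hilbert space (RKHS), so that the bias at order $M$ decays geometrically. We determine how much of this survives for diffusions with a polynomial drift of degree $k$, non-degenerate additive noise and Gaussian tails. For every such diffusion, in a basis compatible with the tails, the bias is at most $C\exp(-cM^{2/(k+1)})$. For every $k\geq2$ and every dimension $d\geq 2$, we exhibit an energy-conserving model with a matching lower bound. Its radial distribution is exactly that of a Gaussian, yet its density belongs to no Mehler RKHS. Shrinking the Hermite basis with $M$ raises the exponent to $4/(k+3)$, and in the same model no radial weight does better. For quadratic drifts, the exponent $2/3$ is also sharp for the linear response estimator, in the worst case over observables and lags. The lower bounds come from a representation of the angular distribution by a birth--death chain. Up to a factor $\log\log M$ in the exponential, the lower bounds for the density persist for almost every damping and forcing. With isotropic noise, this covers almost every dissipative planar quadratic system and the Lorenz-84 model at almost every parameter value.
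\end{abstract}

\section{Introduction}

The fluctuation-dissipation theorem expresses the response of a system to a small forcing as a two-point statistic of the unforced dynamics. The statistic involves the logarithmic gradient of the equilibrium density $p$. In the forced and damped models of geophysical turbulence, where this approach is widely used \cite{MAG}, the drift is a polynomial with an energy-conserving quadratic part, and $p$ is rarely known.

Zhang, Harlim and Li \cite{ZHL} proposed to replace $p$ by a Hermite expansion of order $M$, viewed as a kernel embedding in the RKHS $\mathcal{H}_{\beta,\rho}$ of the Mehler kernel. They proved that these spaces can approximate any continuous density with Gaussian decay, and they used the decay rate to select the basis. Their consistency result for the response and their error bound for the density \cite[Propositions 2 and 3]{ZHL} need the stronger hypothesis $p\in\mathcal{H}_{\beta,\rho}$, which gives a bias of order $\rho^{M/2}$. One may hope that this hypothesis is automatic for a diffusion with polynomial coefficients, elliptic noise and Gaussian tails. In this paper, we show that it is not, and we find the rate that replaces the geometric one.

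Much is known about Hermite expansions once the regularity of the target is given. Boyd \cite{Boyd} obtained rates for explicit functions on the line, such as $\exp(-x^{2q})$. Stretched exponential decay of the coefficients characterizes the symmetric Gelfand--Shilov spaces \cite{vE}, and the benefit of rescaling the basis is studied in \cite{Boyd,Tang,HuYu}. For Fokker--Planck operators of gradient type, super-algebraic convergence was proved in \cite{APV}. Gelfand--Shilov regularity is available for equations with polynomial coefficients under global ellipticity conditions \cite{CGR}, which we do not assume. A non-gradient polynomial drift need not have the exponential of a polynomial as its invariant density \cite{LT}, so there is in general no formula from which to read off the regularity. We are not aware of an earlier sharp Hermite rate for a nonlinear diffusion whose density is not explicit.

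The following heuristic explains our exponent. The region at distance $R$ from the origin has probability about $e^{-R^2}$. There the drift can contract at rate $R^{k-1}$ and create a layer of width $R^{-(k-1)/2}$. This layer contributes about $\exp(-R^2-|\xi|^2/R^{k-1})$ to the Fourier transform at frequency $\xi$. A Hermite expansion of order $M$ resolves $|\xi|^2\lesssim M$, and optimizing over $R$ suggests the error $\exp(-M^{2/(k+1)})$.

The difficulty in proving such a lower bound is to exclude cancellation in an exponentially small oscillatory integral of an unknown function. Explicit Gibbs densities cannot serve when $k$ is even, in particular when $k=2$, because a potential of odd degree is not confining. We instead find models whose angular distribution is a mixture of kernels with non-negative spherical harmonic coefficients. The mixing variable is a birth--death chain with linear birth rate and quadratic death rate. This is an intertwining in the sense of \cite{RP}. It is a close relative of the ancestral selection graph \cite{KN} and of the mixture expansions for the Wright--Fisher diffusion with selection \cite{BEG}.

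\paragraph{Outline and Main Contributions}
The paper is organized as follows.
\begin{itemize}
\item In Section~\ref{sec:prelim}, we state the assumptions and review the kernel embedding estimates.
\item In Section~\ref{sec:upper}, we prove upper bounds for polynomial drifts with non-degenerate additive noise and Gaussian tails (Proposition~\ref{prop:upper}). The exponent is $2/(k+1)$ for the basis of \cite{ZHL} and $4/(k+3)$ for a basis whose width decreases with $M$.
\item In Section~\ref{sec:lower}, we prove the main result, Proposition~\ref{prop:lower}: both exponents are optimal for all $k\geq2$ and $d\geq2$. The second is optimal among all polynomials multiplied by radial weights.
\item In Section~\ref{sec:response}, we treat the response to constant forcing. We prove convergence with a rate without the RKHS hypothesis, and show that for $k=2$ the rate is sharp in the worst case over observables and lags (Proposition~\ref{prop:response}).
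\item In Section~\ref{sec:generic}, we extend the lower bounds, with a factor $\log\log M$ or along a subsequence, to almost every damping and forcing of our models (Proposition~\ref{prop:generic}). We apply this to planar quadratic systems and to the Lorenz-84 model, both with isotropic noise.
\item In Section~\ref{sec:summary}, we summarize the results and their limitations.
\end{itemize}
Two auxiliary lemmas are proved in the Appendices.

\section{Preliminary on polynomial diffusions and the kernel embedding}\label{sec:prelim}

We write $\jx=(1+|x|^2)^{1/2}$ and $\BB_R=\{|x|\leq R\}$, and $\|\cdot\|$ denotes the norm of $L^2(\BR^d)$. The positive constants $c,C$ may change from line to line. They may depend on the model and on the basis parameter $\beta$, but not on $x$, $M$, $N$ or $R$.

\subsection{Diffusions with polynomial drift}

Let $U_t$ be a standard Wiener process in $\BR^d$, and consider
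\begin{equation}\label{eq:sde}
\td X_t=b(X_t)\td t+\sigma\td U_t,\qquad D:=\tfrac12\sigma\sigma^\top .
\end{equation}

\begin{assumption}\label{ass}
The drift $b$ is a polynomial of degree at most $k$, where $k\geq1$, and $\sigma$ is a constant invertible matrix. The diffusion has an invariant probability density $p$ with $\int e^{\theta|x|^2}p\td x<\infty$ for some $\theta>0$.
\end{assumption}

As in \cite{ZHL}, we call $p$ the equilibrium density without assuming reversibility. It is a smooth solution of $\nabla\cdot(D\nabla p)=\nabla\cdot(bp)$.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{ass}, $p$ is positive, and $p(x)$ is comparable, uniformly in $x$, to its average over the ball of radius $\jx^{-k}$ about $x$. Moreover,
\[
p(x)\leq C\jx^{kd}e^{-\theta|x|^2},\qquad |\partial^\alpha p(x)|\leq C_\alpha\jx^{k|\alpha|}p(x).
\]
\end{lemma}

\begin{proof}
On $\BB_2$, the function $y\mapsto p(x+\jx^{-k}y)$ solves an elliptic equation with principal part $\nabla\cdot D\nabla$. The other coefficients are bounded in every $C^l$ norm, uniformly in $x$. Harnack's inequality and the interior estimates \cite{GT} give the positivity, the comparison and the derivative bound. The average of $p$ over the small ball is at most $C\jx^{kd}e^{-\theta|x|^2}$ by the moment assumption.
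\end{proof}

We call \eqref{eq:sde} \emph{dissipative} if $\sigma=\sqrt2I$ and $b$ is a polynomial with $x\cdot b(x)\leq C_0-\gamma|x|^2$ for some $C_0,\gamma>0$. In this case, It\^o's formula for $s\mapsto\exp(\epsilon e^{-\gamma(t-s)}|X_s|^2)$ gives non-explosion and
\begin{equation}\label{eq:lyap}
\BE_x e^{\epsilon|X_t|^2}\leq C\exp\big(\epsilon e^{-\gamma t}|x|^2\big),\qquad 0\leq\epsilon\leq\gamma/4,\quad t\geq0 .
\end{equation}
Let $V=e^{\gamma|x|^2/8}$, and let $\mathcal{V}$ be the Banach space of measurable functions with norm $\sup|\varphi|/V$. Ellipticity gives a minorization on compact sets, so Harris' theorem \cite{HM} applies. There is a unique invariant density $p$, and the powers of the time-one transition operator converge geometrically, in operator norm on $\mathcal{V}$, to $\varphi\mapsto\int\varphi p\td x$. By \eqref{eq:lyap}, Assumption~\ref{ass} holds with $\theta=\gamma/4$.

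\subsection{Kernel embedding estimates}

Let $W$ be the standard Gaussian density on $\BR^d$, and let $\psi_{\vec m}$ be the orthonormal Hermite polynomials. For $\beta\geq\frac12$, the functions $\Psi_{\beta,\vec m}=\psi_{\vec m}W^\beta$ form an orthonormal basis for the norm $\|f\|_\beta=\|fW^{1/2-\beta}\|\geq\|f\|$. If $\|p\|_\beta<\infty$, the order-$M$ estimate of \cite{ZHL} is
\[
p_M=\sum_{\|\vec m\|_1\leq M}\hat p_{\vec m}\Psi_{\beta,\vec m},\qquad \hat p_{\vec m}=\int p\,\psi_{\vec m}W^{1-\beta}\td x .
\]
For $\rho\in(0,1)$, membership in the Mehler RKHS $\mathcal{H}_{\beta,\rho}$ means that $\|p\|_\beta<\infty$ and $\sum\rho^{-\|\vec m\|_1}\hat p_{\vec m}^2<\infty$. It implies
\begin{equation}\label{eq:geom}
\|p-p_M\|_\beta\leq C\rho^{M/2}.
\end{equation}
We call $\beta$ \emph{admissible} if $\frac12\leq\beta<\frac12+2\theta$. By Lemma~\ref{lem:local}, $\|p\|_\beta$ is then finite.

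To allow for a different weight, which may depend on $M$ and on $p$, we also define
\[
\mathcal{D}_M=\inf\big\{\|p-P\,\Phi(|\cdot|)\| \;:\; P\text{ a polynomial of degree at most }M,\ \Phi\text{ measurable}\big\}.
\]

For spatially constant forcing and a scalar observable $A$, the linear response operator and its kernel embedding estimate with threshold $\delta>0$ are
\begin{align*}
k_A(t)&=\BE_p[A(X_t)B(X_0)], & B&=-\nabla p/p,\\
\hat k_A(t)&=\BE_p[A(X_t)\hat B(X_0)], & \hat B&=-\chi_{\{p_M\geq\delta\}}\nabla p_M/p_M .
\end{align*}
We measure the error uniformly over lags and square-integrable observables:
\begin{equation}\label{eq:resperr}
\mathcal{E}_{M,\delta}:=\sup_{t\geq0}\ \sup_{\BE_pA^2\leq1}\ \max_i\big|k_{A,i}(t)-\hat k_{A,i}(t)\big|=\max_i\|B_i-\hat B_i\|_{L^2(p)} .
\end{equation}
The identity follows from stationarity and the Cauchy--Schwarz inequality, with equality at $t=0$.

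\section{From polynomial drift to Hermite convergence rates}\label{sec:upper}

We first bound all derivatives of the density. The argument adapts the shrinking-domain induction of Morrey and Nirenberg \cite{MN}: each derivative is paid for with a small part of a Gaussian weight.

\begin{lemma}\label{lem:GS}
Let Assumption~\ref{ass} hold, let $\beta$ be admissible, and put $g=pW^{1/2-\beta}$. There are $C,K\geq1$ such that, for all $N\geq1$ and all multi-indices with $|\mu|+|\alpha|\leq N$,
\[
\|x^\mu\partial^\alpha g\|\leq C\big(KN^{1/2}\big)^{|\mu|}\big(KN^{(k+1)/4}\big)^{|\alpha|}.
\]
\end{lemma}

\begin{proof}
Substituting $p=gW^{\beta-1/2}$ into the stationary equation gives
\begin{equation}\label{eq:g}
\nabla\cdot(D\nabla g)=u\cdot\nabla g+vg,
\end{equation}
where $u$ and $v$ are polynomials of degrees at most $k$ and $k+1$. Fix $0<\epsilon<\theta-(2\beta-1)/4$. For $0\leq l\leq N$, let
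\[
E_l(x)=e^{\epsilon(1-l/N)|x|^2},\qquad T_l=\max_{|\alpha|=l}\|E_l\,\partial^\alpha g\| .
\]
Lemma~\ref{lem:local} shows that these numbers are finite and justifies the integrations by parts below. Note that $T_0$ does not depend on $N$, and that
\begin{equation}\label{eq:trade}
\jx^iE_{l+1}\leq CN^{i/2}E_{l'},\qquad 0\leq i\leq k+1,\quad l'\leq l .
\end{equation}

Let $|\alpha|=l<N$, $f=\partial^\alpha g$ and $E=E_{l+1}$. Apply $\partial^\alpha$ to \eqref{eq:g}, multiply by $E^2f$ and integrate. This gives
\[
\int E^2\,\nabla f\cdot D\nabla f=\frac12\int f^2\,\nabla\cdot\big(D\nabla E^2+E^2u\big)-\int E^2f\,\mathcal{R},
\qquad \mathcal{R}=\partial^\alpha(u\cdot\nabla g+vg)-u\cdot\nabla f .
\]
The divergence on the right is at most $C\jx^{k+1}E^2$ in absolute value. By \eqref{eq:trade}, the first term is therefore at most $CN^{(k+1)/2}T_l^2$.

By the Leibniz rule, $\mathcal{R}$ is a combination of derivatives of $g$ of orders $l-i$, with $0\leq i\leq\min(l,k+1)$. Among the terms of order $l-i$, those coming from $v$ have polynomial coefficients of size $O(\jx^{k+1-i})$, and their binomial factors sum to at most $N^i$. Those coming from $u$ occur only for $i<k$. They have coefficients of size $O(\jx^{k-1-i})$, and their binomial factors sum to at most $dN^{i+1}$. By \eqref{eq:trade}, each group contributes at most $CN^{(k+1+i)/2}T_{l-i}$ to $\|E\mathcal{R}\|$. Since $D$ is positive definite, we obtain
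\[
T_{l+1}^2\leq CN^{(k+1)/2}\,T_l\sum_{i=0}^{\min(l,k+1)}N^{i/2}T_{l-i}.
\]
Take $K\geq1$ with $K^2\geq C(k+2)$, and put $\Lambda=KN^{(k+1)/4}\geq N^{1/2}$. Induction gives $T_l\leq T_0\Lambda^l$ for all $l\leq N$.

Finally, $|x|\leq(N/\epsilon)^{1/2}e^{\epsilon|x|^2/N}$. Hence $|x^\mu|\leq(N/\epsilon)^{|\mu|/2}E_{|\alpha|}$ whenever $|\mu|+|\alpha|\leq N$, which proves the lemma after enlarging $K$.
\end{proof}

For $h>0$, let $\phi^h_{\vec m}(x)=h^{-d/2}(\psi_{\vec m}W^{1/2})(x/h)$ denote the Hermite functions of width $h$. They form an orthonormal basis of $L^2(\BR^d)$.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass} hold, and let $M\geq1$.
\begin{enumerate}
\item[(i)] For every admissible $\beta$,
\[
\|p-p_M\|_\beta+\|p-p_M\|_\infty+\|\nabla p-\nabla p_M\|_\infty\leq C\exp\big(-cM^{\frac{2}{k+1}}\big).
\]
\item[(ii)] Let $h=M^{-\frac{k-1}{2(k+3)}}$. The projection of $p$ onto the span of $\{\phi^h_{\vec m}:\|\vec m\|_1\leq M\}$ has $L^2$ error at most $C\exp(-cM^{\frac4{k+3}})$. In particular, $\mathcal{D}_M\leq C\exp(-cM^{\frac4{k+3}})$.
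\end{enumerate}
\end{proposition}

\begin{proof}
Let $h\leq1$ and $\mathcal{A}_i=h\partial_i+x_i/(2h)$, so that $\mathcal{A}_i\phi^h_{\vec m}=\sqrt{m_i}\,\phi^h_{\vec m-e_i}$. The commutator of the two summands is $\frac12$, and hence
\[
\mathcal{A}_i^N=\sum_{l_1+l_2+2l_3=N}\frac{N!}{l_1!\,l_2!\,l_3!\,4^{l_3}}\Big(\frac{x_i}{2h}\Big)^{l_1}(h\partial_i)^{l_2}.
\]
Lemma~\ref{lem:GS}, the bound $(2l_3)!/l_3!\leq N^{l_3}$ and the multinomial theorem give
\[
\|\mathcal{A}_i^Ng\|\leq C\big(2KN^{1/2}/h+KhN^{(k+1)/4}\big)^N .
\]
Suppose that $N\leq M/(2d)$. If $\|\vec m\|_1>M$, some $m_i$ exceeds $M/d$, and then $m_i!/(m_i-N)!\geq(M/2d)^N$. By Parseval's identity,
\begin{equation}\label{eq:tail}
\sum_{\|\vec m\|_1>M}\langle g,\phi^h_{\vec m}\rangle^2\leq\Big(\frac{2d}{M}\Big)^N\sum_i\|\mathcal{A}_i^Ng\|^2
\leq C\bigg[\frac{C\big(N/h^2+h^2N^{(k+1)/2}\big)}{M}\bigg]^N .
\end{equation}

For (i), take $h=1$ and $N=\lfloor c_1M^{2/(k+1)}\rfloor$. For (ii), take $\beta=\frac12$, so that $g=p$, together with the stated $h$ and $N=\lfloor c_1M^{4/(k+3)}\rfloor$. In both cases, if $c_1$ is small, then $N\leq M/(2d)$ and the bracket in \eqref{eq:tail} is at most $e^{-1}$. The finitely many $M$ with $N=0$ are absorbed in $C$. This proves (ii). It also proves the first bound in (i), since $\hat p_{\vec m}=\langle g,\phi^1_{\vec m}\rangle$.

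The Hermite functions are uniformly bounded, and $2\partial_i\phi^1_{\vec m}=\sqrt{m_i}\,\phi^1_{\vec m-e_i}-\sqrt{m_i+1}\,\phi^1_{\vec m+e_i}$. Thus $\Psi_{\beta,\vec m}=\phi^1_{\vec m}W^{\beta-1/2}$ and its gradient are bounded by $C(1+\|\vec m\|_1)^{1/2}$. Summing the coefficients gives the two uniform bounds.
\end{proof}

For $k=1$, part (i) is a geometric rate. The next section shows that the loss for $k\geq2$ cannot be avoided.

\section{Energy-conserving models that attain the rates}\label{sec:lower}

From now on, $d\geq2$ and $k\geq2$. Let $j=1$ if $k$ is even and $j=2$ if $k$ is odd, and define
\[
G_k(x)=|x|^{k-1-j}\,x_1^{\,j-1}\big(|x|^2e_1-x_1x\big).
\]
This is a homogeneous polynomial of degree $k$, and $x\cdot G_k(x)=0$. The field $G_2$ is the usual interaction between a mean flow and its fluctuations, as in \cite{ML}. Fix $\lambda>0$ and a skew-symmetric matrix $J$ with $Je_1=0$, possibly $J=0$. We consider the models
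\begin{equation}\label{eq:model}
b(x)=-\Gamma x+F+\lambda G_k(x)+x_1Jx,\qquad\sigma=\sqrt2I,
\end{equation}
where $F\in\BR^d$ and $\Gamma+\Gamma^\top$ is positive definite. All of them are dissipative. We call the case $(\Gamma,F)=(I,0)$ the \emph{reference model}.

In the reference model, the nonlinearity is tangent to spheres, so $|X_t|$ evolves as the norm of an Ornstein--Uhlenbeck process. Hence $|x|$ has the same distribution under $p$ as under $W$. Every $\beta\in[\frac12,\frac32)$ is therefore admissible, including the value $\beta=1$ used in the experiments of \cite{ZHL}.

\begin{proposition}\label{prop:lower}
Let $d\geq2$ and $k\geq2$, and let $p$ be the equilibrium density of the reference model. For every $\beta\geq\frac12$ with $\|p\|_\beta<\infty$, and all large $M$,
\[
\min\big\{\|p-p_M\|_\beta,\ \|p-p_M\|_\infty\big\}\geq\exp\big(-CM^{\frac2{k+1}}\big),\qquad
\mathcal{D}_M\geq\exp\big(-CM^{\frac4{k+3}}\big).
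\]
In particular, $p\notin\mathcal{H}_{\beta,\rho}$ for all $\beta\geq\frac12$ and $\rho\in(0,1)$.
\end{proposition}

We prove this by constructing a linear functional that is not too small on $p$ but is negligible on the approximants.

\subsection{A birth--death representation of the angle}

Write $x=r\omega$ with $r=|x|$. Integrals over the unit sphere refer to the uniform probability measure, and $\nabla_S$ and $\Delta_S$ denote the spherical gradient and Laplacian. Define
\[
(w,\mathsf a,\mathsf s)=\Big(\frac{1+\omega_1}2,\ \frac{d-1}2,\ d-1\Big)\quad\text{if }j=1,\qquad
(w,\mathsf a,\mathsf s)=\Big(\omega_1^2,\ \frac12,\ \frac d2\Big)\quad\text{if }j=2 .
\]
Thus $\mathsf a\geq\frac12$ and $\mathsf s\geq1$. From $|\nabla_S\omega_1|^2=1-\omega_1^2$ and $\Delta_S\omega_1=-(d-1)\omega_1$, we find in both cases
\begin{equation}\label{eq:WF}
|\nabla_Sw|^2=j^2w(1-w),\qquad\Delta_Sw=j^2(\mathsf a-\mathsf sw),\qquad G_k=\frac2{j^2}\,r^{k}\,\nabla_Sw .
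\end{equation}
The generator of the reference model is therefore
\[
\partial_r^2+\Big(\frac{d-1}r-r\Big)\partial_r+\mathcal{G}_r,\qquad
\mathcal{G}_r=\frac1{r^2}\Delta_S+\frac{2\lambda}{j^2}r^{k-1}\nabla_Sw\cdot\nabla_S+r\,\omega_1(J\omega)\cdot\nabla_S .
\]
Since $d\geq2$, the radial process does not hit zero. By uniqueness in law, we may construct $X_t=r_t\omega_t$ in two steps. We first run $r_t$. Given its entire path, we then run the diffusion $\omega_t$ on the sphere with time-dependent generator $\mathcal{G}_{r_t}$.

For $m=0,1,\dots$, let $I_m=\int w^m$, and let $\zeta_m=w^m/I_m$, a probability density on the sphere.

\begin{lemma}\label{lem:mix}
In the reference model, let $X_0$ have density $W$. Given the radial path, let $m_t$ be the birth--death chain with $m_0=0$ and rates
\begin{equation}\label{eq:rates}
m\to m+1:\quad 2\lambda r_t^{k-1}(m+\mathsf a),\qquad\qquad m\to m-1:\quad j^2r_t^{-2}\,m(m-1+\mathsf s).
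\end{equation}
Then, given the radial path, $\omega_t$ has density $\BE[\zeta_{m_t}\mid r]$.
\end{lemma}

\begin{proof}
By \eqref{eq:WF},
\[
\Delta_Sw^m=j^2m\big[(m-1+\mathsf a)w^{m-1}-(m-1+\mathsf s)w^m\big].
\]
Integration gives $I_m/I_{m-1}=(m-1+\mathsf a)/(m-1+\mathsf s)$. Using also $\nabla_S\cdot(w^m\nabla_Sw)=\Delta_Sw^{m+1}/(m+1)$, we obtain
\begin{equation}\label{eq:inter}
\Delta_S\zeta_m=j^2m(m-1+\mathsf s)(\zeta_{m-1}-\zeta_m),\qquad
-\nabla_S\cdot(\zeta_m\nabla_Sw)=j^2(m+\mathsf a)(\zeta_{m+1}-\zeta_m).
\end{equation}
The field $\omega_1J\omega$ is divergence-free and annihilates functions of $\omega_1$, so it does not contribute to $\mathcal{G}_r^*\zeta_m$. Consequently, for smooth $\varphi$, the generator of the chain maps the bounded function $m\mapsto\int\zeta_m\varphi$ to $m\mapsto\int\zeta_m\,\mathcal{G}_{r_t}\varphi$.

On bounded time intervals, $r_t$ is continuous and bounded away from $0$ and $\infty$. The birth rate is linear in $m$, so the chain does not explode. Dynkin's formula now shows that $\pi_t=\BE[\zeta_{m_t}\mid r]$ satisfies
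\[
\int\pi_t\varphi=\int\varphi+\int_0^t\!\!\int\pi_s\,\mathcal{G}_{r_s}\varphi\td s .
\]
This is the forward equation for $\omega_t$, started from the uniform distribution. Its solution among probability measures is unique, because the backward equation on the sphere has smooth solutions for smooth terminal data.
\end{proof}

Let $Q_n$ be the zonal spherical harmonic of degree $jn$ with pole $e_1$, normalized by $Q_n(e_1)=1$. It satisfies $|Q_n|\leq1$ and $\Delta_SQ_n=-j^2n(n-1+\mathsf s)Q_n$, and it equals $1$ wherever $w=1$.

\begin{lemma}\label{lem:pos}
Let $n\geq1$ and $q_n(m)=\int\zeta_mQ_n$. Then $q_n(m)\geq0$ for every $m\geq0$, and $q_n(m)\geq\exp(-2\mathsf sn^2/m)$ for $m\geq2n$.
\end{lemma}

\begin{proof}
Testing the first identity in \eqref{eq:inter} against $Q_n$ gives
\[
q_n(i-1)=(1-\tau_i)\,q_n(i),\qquad\tau_i=\frac{n(n-1+\mathsf s)}{i(i-1+\mathsf s)},\qquad i\geq1 .
\]
As $i\to\infty$, the density $\zeta_i$ concentrates on $\{w=1\}$, so $q_n(i)\to1$. Hence $q_n(m)=\prod_{i>m}(1-\tau_i)$. This product is zero for $m<n$, since $\tau_n=1$, and it is positive for $m\geq n$. For $i>2n$, we have $\tau_i\leq\min\{\frac12,\mathsf sn^2/i^2\}$, so $1-\tau_i\geq\exp(-2\mathsf sn^2/i^2)$. Multiplying over $i>m$ gives the bound.
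\end{proof}

\subsection{A separating functional}

For $R\geq10$, we define
\begin{equation}\label{eq:ell}
n=\big\lceil R^{(k+3)/2}\big\rceil,\qquad \ell_R(f)=\int_{R\leq|x|\leq5R}f(x)\,Q_n(x/|x|)\td x .
\end{equation}
Since $k\geq2$, we have $R^2\ll n\ll R^{k+1}$ as $R\to\infty$. On every sphere centered at the origin, $Q_n$ is orthogonal to polynomials of degree less than $n$. Therefore $\ell_R$ vanishes on every locally integrable product of such a polynomial and a radial function.

\begin{lemma}\label{lem:signal}
In the reference model, $\ell_R(p)\geq e^{-CR^2}$ for all large $R$.
\end{lemma}

\begin{proof}
Let $X_0$ have density $W$, let $t\geq1$, and let $\mathcal{S}$ be the event that $r_s\in[R,5R]$ for all $s\in[t-1,t]$. By Lemmas~\ref{lem:mix} and~\ref{lem:pos},
\begin{equation}\label{eq:nocancel}
\BE\big[\chi_{[R,5R]}(r_t)\,Q_n(\omega_t)\big]=\BE\big[\chi_{[R,5R]}(r_t)\,q_n(m_t)\big]\geq\BE\big[\chi_{\mathcal{S}}\,q_n(m_t)\big].
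\end{equation}

On $[t-1,t]$, the radius has the law of $(|e^{-s}Z+Y_s|)_{0\leq s\leq1}$, where $Z$ has density $W$ and $Y$ is an independent Ornstein--Uhlenbeck process started at zero. This path stays in $[R,5R]$ if $3R\leq|Z|\leq4R$ and $\sup_{s\leq1}|Y_s|\leq1$. Thus $\mathbb{P}(\mathcal{S})\geq e^{-CR^2}$.

Fix a radial path in $\mathcal{S}$. During $[t-1,t]$, the birth rate in \eqref{eq:rates} is at least $\lambda R^{k-1}(m+1)$, and the death rate is at most $4\mathsf sR^{-2}m^2$. The generator of the chain, applied to $1/(m+1)$, is therefore at most
\[
-\frac{\lambda R^{k-1}}{m+2}+\frac{4\mathsf s}{R^2}\leq-\frac{\lambda R^{k-1}}2\cdot\frac1{m+1}+\frac{4\mathsf s}{R^2}.
\]
Gronwall's inequality gives
\[
\BE\Big[\frac1{m_t+1}\,\Big|\,r\Big]\leq e^{-\lambda R^{k-1}/2}+\frac{8\mathsf s}{\lambda R^{k+1}}\leq\frac C{R^{k+1}} .
\]
By Markov's inequality, for large $R$ we have $m_t\geq cR^{k+1}\geq2n$ with conditional probability at least $\frac12$. On this event, Lemma~\ref{lem:pos} gives $q_n(m_t)\geq\exp(-Cn^2/R^{k+1})\geq e^{-CR^2}$.

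The right side of \eqref{eq:nocancel} is thus at least $e^{-CR^2}$, uniformly in $t$. As $t\to\infty$ through the integers, the left side tends to $\ell_R(p)$.
\end{proof}

The order $M$ of interest is about $R^{k+1}$, which is much larger than $n$. Nevertheless, a fixed Hermite basis of this order is almost invisible to $\ell_R$.

\begin{lemma}\label{lem:blind}
There is $c_0>0$ such that the following holds for each $\beta\geq\frac12$ and all large $R$. If $M\leq c_0R^{k+1}$ and $f$ is in the span of $\{\Psi_{\beta,\vec m}:\|\vec m\|_1\leq M\}$, then $|\ell_R(f)|\leq e^{-n}\|f\|_\beta$.
\end{lemma}

\begin{proof}
For $z=x+\mathrm{i}y\in\mathbb{C}^d$ and $0<\varrho<1$, Mehler's formula reads
\[
\sum_{\vec m}\varrho^{\|\vec m\|_1}|\psi_{\vec m}(z)|^2=(1-\varrho^2)^{-d/2}\exp\Big(\frac{\varrho|x|^2}{1+\varrho}+\frac{\varrho|y|^2}{1-\varrho}\Big).
\]
By the Cauchy--Schwarz inequality, the entire function $f$ satisfies
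\[
|f(z)|^2\leq\|f\|_\beta^2\;\varrho^{-M}(1-\varrho)^{-d/2}\exp\Big(\beta|z|^2+\frac{|z|^2}{1-\varrho}\Big).
\]
Take $1-\varrho=K_1R^{-(k-1)/2}$, which is at most $\frac12$ for large $R$. For $|z|\leq15R$, the logarithm of the factor multiplying $\|f\|_\beta^2$ is at most $(2K_1c_0+225/K_1)\,n+O(R^2)$. Choosing $K_1$ large and then $c_0$ small, we obtain $|f(z)|\leq e^{n/20}\|f\|_\beta$ on this complex ball.

For $x\in\BB_{5R}$, apply Cauchy's estimate to $s\mapsto f(sx)$ on $|s|\leq3$. It shows that $f$ differs on $\BB_{5R}$ from its Taylor polynomial of degree $n-1$ by at most $2\cdot3^{-n}e^{n/20}\|f\|_\beta$. Since $\ell_R$ annihilates that polynomial,
\[
|\ell_R(f)|\leq CR^d\,3^{-n}e^{n/20}\|f\|_\beta\leq e^{-n}\|f\|_\beta
\]
for large $R$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
For any density $p$ with $\|p\|_\beta<\infty$ and large $R$, Lemma~\ref{lem:blind} and the inequality $\|p_M\|_\beta\leq\|p\|_\beta$ give
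\begin{equation}\label{eq:transfer1}
|\ell_R(p)|\leq CR^d\min\big\{\|p-p_M\|_\beta,\|p-p_M\|_\infty\big\}+e^{-n}\|p\|_\beta,\qquad M\leq c_0R^{k+1}.
\end{equation}
The orthogonality noted after \eqref{eq:ell} gives
\begin{equation}\label{eq:transfer2}
|\ell_R(p)|\leq CR^d\,\mathcal{D}_M,\qquad M<R^{(k+3)/2}.
\end{equation}
Take $R=(M/c_0)^{1/(k+1)}$ in \eqref{eq:transfer1} and $R=(M+1)^{2/(k+3)}$ in \eqref{eq:transfer2}. Both lower bounds now follow from Lemma~\ref{lem:signal}, because $n\gg R^2$. The first is incompatible with \eqref{eq:geom}, since $2/(k+1)<1$.
\end{proof}

\begin{remark}\label{rem:scope}
The empirical estimate of \cite{ZHL} lies in the same span as the orthogonal projection $p_M$. The lower bound in $\|\cdot\|_\beta$ therefore holds for every data set, whatever its length. In the reference model, a bias of size $\varepsilon$ requires $M$ of order $(\log\frac1\varepsilon)^{(k+1)/2}$, in place of the order $\log\frac1\varepsilon$ given by \eqref{eq:geom}.

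A fixed invertible affine change of coordinates, such as whitening, does not help. It maps $\{|z|\leq15R\}$ into $\{|z|\leq CR\}$, so it changes only the constants in Lemma~\ref{lem:blind} and in \eqref{eq:transfer1}.
\end{remark}

\section{Kernel embedding linear response}\label{sec:response}

We now turn to the response error \eqref{eq:resperr}. This error is weighted by $p$, so to bound it from below we need to know that $p$ is not too small on $\BB_{5R}$.

\begin{lemma}\label{lem:gausslow}
If \eqref{eq:sde} is dissipative and $b$ has degree at most $2$, then $p(x)\geq ce^{-C|x|^2}$.
\end{lemma}

See Appendix~\ref{app:A} for the proof.

\begin{proposition}\label{prop:response}
Let $\beta$ be admissible.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, $\inf_{\delta>0}\mathcal{E}_{M,\delta}\leq C\exp(-cM^{\frac2{k+1}})$ for all large $M$.
\item[(ii)] For the reference model with $k=2$, $\inf_{\delta>0}\mathcal{E}_{M,\delta}\geq\exp(-CM^{\frac23})$ for all large $M$.
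\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\eta_M\leq1$ denote the bound in Proposition~\ref{prop:upper}(i), and take $\delta=\eta_M^{1/2}$. On $\{p_M\geq\delta\}$,
\[
|B-\hat B|=\Big|\frac{\nabla p_M-\nabla p}{p_M}+\frac{\nabla p}p\cdot\frac{p-p_M}{p_M}\Big|\leq\delta\,(1+|B|).
\]
On the complement, $\hat B=0$ and $p\leq2\delta$. Since $|B|\leq C\jx^k$ by Lemma~\ref{lem:local},
\[
\mathcal{E}_{M,\delta}^2\leq\delta^2\int(1+|B|)^2p\td x+\sqrt{2\delta}\int|B|^2\sqrt p\td x\leq C\sqrt\delta .
\]

(ii) We prove the following more general statement, which we use again in Section~\ref{sec:generic}. For any dissipative quadratic system and any $K_0>0$, there is $K_2$ such that, for large $R$ and $M=\lfloor c_0R^3\rfloor$,
\begin{equation}\label{eq:transfer3}
|\ell_R(p)|\geq e^{-K_0R^2}\quad\Longrightarrow\quad\inf_{\delta>0}\mathcal{E}_{M,\delta}\geq e^{-K_2R^2}.
\end{equation}
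Together with Lemma~\ref{lem:signal}, this gives (ii).

Assume the left side of \eqref{eq:transfer3}, and suppose that $\mathcal{E}_{M,\delta}<e^{-K_2R^2}$. Put $\tilde p=\max\{p_M,\delta\}$, so that $\hat B=-\nabla\log\tilde p$ almost everywhere. We may assume $\delta\leq\sup p_M$, since all $\delta\geq\sup p_M$ give $\hat B=0$. By Proposition~\ref{prop:upper}, $\tilde p$ is then bounded and Lipschitz, uniformly in $M$ and $\delta$.

By Lemmas~\ref{lem:local} and~\ref{lem:gausslow}, there is a constant $L>5$ such that the ball $\Omega=\BB_{LR}$ satisfies
\begin{equation}\label{eq:boundary}
\max_{\partial\Omega}p\leq\tfrac14\min_{\BB_{5R}}p
\end{equation}
for large $R$. On $\Omega$ we have $p\geq e^{-CR^2}$, so $u=\tilde p/p$ has Lipschitz constant at most $e^{CR^2}$ there. On $\BB_1$ we have $\frac12\leq u\leq C$ for large $R$. Since $\nabla\log u=B-\hat B$, the Poincar\'e inequality on $\Omega$ provides a number $\kappa>0$ with
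\begin{equation}\label{eq:poinc}
\|\log(u/\kappa)\|_{L^2(\Omega)}\leq e^{CR^2}\mathcal{E}_{M,\delta}\leq e^{(C-K_2)R^2}.
\end{equation}
For large $K_2$, the right side is at most $1$, and the bounds on $\BB_1$ give $c\leq\kappa\leq C$.

Let $\eta=\frac14e^{-K_0R^2}$. If $|u/\kappa-1|\geq\eta$ at a point of $\Omega$, then $|\log(u/\kappa)|\geq\eta/4$ at all points of $\Omega$ within distance $\eta e^{-CR^2}$ of it. The left side of \eqref{eq:poinc} is then at least $\eta^{1+d/2}e^{-CR^2}$, which is impossible if $K_2$ is large enough. Hence
\[
|\tilde p/\kappa-p|\leq\eta\,p\quad\text{on }\Omega .
\]
By \eqref{eq:boundary}, it follows that $\delta\leq\max_{\partial\Omega}\tilde p<\min_{\BB_{5R}}\tilde p$. Thus $\tilde p=p_M$ on $\BB_{5R}$, and Lemma~\ref{lem:blind} yields
\[
|\ell_R(p)|\leq\eta+|\ell_R(p_M)|/\kappa\leq\eta+Ce^{-n}<e^{-K_0R^2}
\]
for large $R$. This contradiction proves \eqref{eq:transfer3}.
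\end{proof}

\section{Examples with general damping and forcing}\label{sec:generic}

The birth--death representation uses the isotropy of the damping and the absence of forcing. In this section, we remove both restrictions, outside a null set of parameters, by analytic continuation.

\subsection{Almost every damping and forcing}

\begin{lemma}\label{lem:analytic}
Let \eqref{eq:sde} be dissipative, and let $H$ be an affine vector field. For small real $z$, let $p^z$ be the equilibrium density for the drift $b+zH$. There are a complex disc about $0$ and a constant $C$ such that, for every bounded measurable $\varphi$, the function $z\mapsto\int\varphi\,p^z\td x$ extends holomorphically to that disc and is bounded there by $C\|\varphi\|_\infty$.
\end{lemma}

See Appendix~\ref{app:B} for the proof. We also use Cartan's minimum modulus estimate \cite[Lecture 11]{Levin}. Applied along a finite chain of discs, it takes the following form. Let $\mathcal{I}$ be a compact real interval containing $0$, and let $\mathcal{O}$ be a complex neighborhood of $\mathcal{I}$. There are $c,C$, depending only on $\mathcal{I}$ and $\mathcal{O}$, such that every holomorphic $f$ on $\mathcal{O}$ with $|f|\leq1$ and $|f(0)|\geq e^{-L}$, where $L>0$, satisfies
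\begin{equation}\label{eq:cartan}
\operatorname{Leb}\{z\in\mathcal{I}:|f(z)|<e^{-sL}\}\leq Ce^{-cs},\qquad s>0 .
\end{equation}

\begin{proposition}\label{prop:generic}
Fix $d\geq2$, $k\geq2$, $\lambda$ and $J$ in \eqref{eq:model}. Let $\mathcal{P}$ be any affine subspace of parameters $(\Gamma,F)$ that contains $(I,0)$. For Lebesgue almost every $(\Gamma,F)\in\mathcal{P}$ with $\Gamma+\Gamma^\top$ positive definite, the following statements hold.
\begin{enumerate}
\item[(i)] For every $\beta\geq\frac12$ with $\|p\|_\beta<\infty$, and all large $M$,
\[
\|p-p_M\|_\beta\geq\exp\big(-CM^{\frac2{k+1}}\log\log M\big),\qquad\mathcal{D}_M\geq\exp\big(-CM^{\frac4{k+3}}\log\log M\big).
\]
In particular, $p$ belongs to no Mehler RKHS.
\item[(ii)] Each of these bounds holds without the factor $\log\log M$ for infinitely many $M$. If $k=2$ and $\beta$ is admissible, then also $\inf_\delta\mathcal{E}_{M,\delta}\geq\exp(-CM^{2/3})$ for infinitely many $M$.
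\end{enumerate}
\end{proposition}

\begin{proof}
Parametrize a line in $\mathcal{P}$ through $(I,0)$ by $z\in\BR$, with $z=0$ at that point. The values of $z$ for which $\Gamma+\Gamma^\top$ is positive definite form an open interval. Let $\mathcal{I}$ be a compact subinterval containing $0$.

Cover $\mathcal{I}$ by finitely many of the discs given by Lemma~\ref{lem:analytic}. By the identity theorem, the extensions agree on overlaps. Thus $f_R(z)=\ell_R(p^z)$ is holomorphic and bounded on a neighborhood of $\mathcal{I}$, and neither the neighborhood nor the bound depends on $R$. Lemma~\ref{lem:signal} gives $f_R(0)\geq e^{-CR^2}$. By \eqref{eq:cartan}, for large $R$,
\[
\operatorname{Leb}\{z\in\mathcal{I}:|f_R(z)|<e^{-sR^2}\}\leq Ce^{-cs},\qquad s>0 .
\]

Let $R_i=2^i$. Taking $s$ to be a large multiple of $\log i$, the Borel--Cantelli lemma shows that, for almost every $z\in\mathcal{I}$,
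\begin{equation}\label{eq:ae1}
|\ell_{R_i}(p^z)|\geq\exp(-CR_i^2\log i)\quad\text{for all large }i .
\end{equation}
For fixed $s$, Fatou's lemma shows that the set on which $|f_{R_i}|<e^{-sR_i^2}$ for all large $i$ has measure at most $Ce^{-cs}$. Letting $s\to\infty$, we find that for almost every $z\in\mathcal{I}$ there is $K_0$ with
\begin{equation}\label{eq:ae2}
|\ell_{R_i}(p^z)|\geq\exp(-K_0R_i^2)\quad\text{for infinitely many }i .
\end{equation}
The map $(\Gamma,F)\mapsto\ell_R(p)$ is measurable, being a limit of finite-time expectations. Exhausting each line by intervals and integrating in polar coordinates about $(I,0)$, we obtain \eqref{eq:ae1} and \eqref{eq:ae2} for almost every parameter under consideration.

For (i), given $M$, apply \eqref{eq:transfer1} or \eqref{eq:transfer2} with the smallest permitted $R_i$, and use \eqref{eq:ae1}. Here $\log i\leq C\log\log M$, and the term containing $e^{-n}$ is negligible because $n\gg R_i^2\log i$. For (ii), take the indices in \eqref{eq:ae2}, and apply \eqref{eq:transfer1}, \eqref{eq:transfer2} or \eqref{eq:transfer3} with the largest permitted $M$.
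\end{proof}

\subsection{Planar quadratic systems and the Lorenz-84 model}

Lorenz's model of the atmospheric circulation \cite{Lorenz}, with isotropic noise of amplitude $\varsigma>0$, is
\begin{equation}\label{eq:L84}
\begin{aligned}
\dot y_1&=-y_2^2-y_3^2-ay_1+aF_0+\varsigma\dot U^{(1)},\\
\dot y_2&=y_1y_2-b_0y_1y_3-y_2+G_0+\varsigma\dot U^{(2)},\\
\dot y_3&=b_0y_1y_2+y_1y_3-y_3+\varsigma\dot U^{(3)}.
\end{aligned}
\end{equation}

\begin{corollary}
Consider either of the following families.
\begin{enumerate}
\item[(a)] Planar systems with $\sigma=\sqrt2I$ and $b(x)=-\Gamma x+F+b_2(x)$, where $b_2$ is any fixed non-zero homogeneous quadratic field with $x\cdot b_2(x)=0$. The parameters are $(\Gamma,F)$, with $\Gamma+\Gamma^\top$ positive definite.
\item[(b)] The model \eqref{eq:L84} with any fixed $b_0\in\BR$ and $\varsigma>0$. The parameters are $(a,F_0,G_0)\in(0,\infty)\times\BR^2$.
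\end{enumerate}
For almost every value of the parameters, the equilibrium density has Gaussian decay and belongs to no Mehler RKHS, and for every admissible $\beta$,
\[
\lim_{M\to\infty}\frac{\log\log\big(1/\|p-p_M\|_\beta\big)}{\log M}=\frac23,\qquad
\lim_{M\to\infty}\frac{\log\log(1/\mathcal{D}_M)}{\log M}=\frac45 .
\]
\end{corollary}

\begin{proof}
In (a), the field $b_2$ is a non-zero linear form times $(x_2,-x_1)$. After a rotation, it equals $\lambda x_2(x_2,-x_1)=\lambda G_2(x)$ with $\lambda>0$.

In (b), put $\lambda=\varsigma/\sqrt2$ and $y=\lambda(-x_1,x_2,x_3)$. This gives \eqref{eq:model} with $k=2$ and
\[
Jx=\lambda b_0(0,x_3,-x_2),\qquad\Gamma=\operatorname{diag}(a,1,1),\qquad F=\lambda^{-1}(-aF_0,G_0,0).
\]
The map $(a,F_0,G_0)\mapsto(\Gamma,F)$ is a diffeomorphism onto an open subset of an affine subspace through $(I,0)$.

In both cases, the conclusion follows from Lemma~\ref{lem:local} and Propositions~\ref{prop:upper} and~\ref{prop:generic}. The changes of coordinates preserve radial weights, and they affect only the constants in \eqref{eq:transfer1} by Remark~\ref{rem:scope}.
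\end{proof}

\section{Summary and discussion}\label{sec:summary}

We have determined how far the geometric rate of \cite{ZHL} extends to diffusions with polynomial drift, non-degenerate additive noise and Gaussian tails. In this class, the kernel embedding of the density and of the response to constant forcing converges without the RKHS hypothesis. However, the rate cannot be read from the tails. For $d\geq2$, the best exponent valid for all drifts of degree $k$ is $2/(k+1)$ in a fixed Hermite basis and $4/(k+3)$ for the best radial weight. For quadratic models, a Hermite basis of width $M^{-1/10}$ attains the second exponent. In the reference model, it reduces the number of basis functions needed for an $L^2$ bias $\varepsilon$ from order $(\log\frac1\varepsilon)^{3d/2}$ to order $(\log\frac1\varepsilon)^{5d/4}$.

Several questions remain. The response lower bound is proved for $k=2$ and concerns the worst observable and lag, so a particular smooth observable may converge faster. Proposition~\ref{prop:generic} does not decide the rate at a prescribed parameter other than the reference one. Finally, our lower bounds use the structure of $G_k$. They cannot hold for every nonlinear model, because a nonlinearity that conserves both energy and volume leaves $W$ invariant when $(\Gamma,F)=(I,0)$. We do not know whether the exponent $2/3$ is typical among all energy-conserving quadratic systems in dimension $d\geq3$.

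\appendix

\section{Proof of Lemma~\ref{lem:gausslow}}\label{app:A}

Since $p$ is positive and continuous, we may assume $R=|x|\geq2$. Let $b_2$ be the homogeneous quadratic part of $b$. Dissipativity forces the odd function $y\cdot b_2(y)$ to vanish identically. Solve
\[
\dot\xi=b_2(\xi)+(R-1)\,\xi/|\xi|,\qquad\xi(1)=x,
\]
backward on $[0,1]$. Then $|\xi(t)|=1+(R-1)t$. The process $Y_t=X_t-\xi(t)$ has noise $\sqrt2\td U_t$, and its drift $b(\xi+Y)-\dot\xi$ is bounded by $CR$ as long as $|Y|\leq1$.

Fix $Y_0=y$ with $|y|\leq\frac12$. Let $\mathbb{P}$ and $\mathbb{Q}$ be the laws on $[0,1]$ of $Y$ and of $y+\sqrt2U$, both stopped on leaving the unit ball. Girsanov's theorem gives $\BE_{\mathbb{Q}}[\mathrm{d}\mathbb{Q}/\mathrm{d}\mathbb{P}]\leq e^{CR^2}$. Let $\mathcal{S}$ be the event that the path stays in the open unit ball and ends within distance $\jx^{-2}$ of the origin. The Dirichlet heat kernel of the ball is positive and continuous in the interior, so $\mathbb{Q}(\mathcal{S})\geq cR^{-2d}$, uniformly in $y$. By the Cauchy--Schwarz inequality,
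\[
\mathbb{P}(\mathcal{S})\geq\frac{\mathbb{Q}(\mathcal{S})^2}{\BE_{\mathbb{Q}}[\mathrm{d}\mathbb{Q}/\mathrm{d}\mathbb{P}]}\geq ce^{-CR^2}.
\]
Now start $X$ from $p$. Since $|\xi(0)|=1$, the event $|Y_0|\leq\frac12$ has probability at least $c$. By stationarity, $p$ gives mass at least $ce^{-CR^2}$ to the ball of radius $\jx^{-2}$ about $x$. Lemma~\ref{lem:local} turns this into the pointwise bound. \qed

\section{Proof of Lemma~\ref{lem:analytic}}\label{app:B}

Let $X$ solve \eqref{eq:sde}, and put $\mathcal{M}=2^{-1/2}\int_0^1H(X_t)\cdot\mathrm{d}U_t$. Its quadratic variation satisfies $\langle\mathcal{M}\rangle\leq C\int_0^1(1+|X_t|^2)\td t$. For complex $z$, define
\[
P^z\varphi(x)=\BE_x\big[\varphi(X_1)Z^z\big],\qquad Z^z=\exp\big(z\mathcal{M}-\tfrac12z^2\langle\mathcal{M}\rangle\big).
\]
With $s=\operatorname{Re}z$, we have
\[
|Z^z|^2\leq\exp\big(2s\mathcal{M}-4s^2\langle\mathcal{M}\rangle\big)\exp\big(5|z|^2\langle\mathcal{M}\rangle\big).
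\]
The square of the first factor has expectation at most one. The Cauchy--Schwarz inequality, Jensen's inequality in time and \eqref{eq:lyap} therefore give, for small $|z|$,
\[
\BE_x|Z^z|^2\leq\big(\BE_xe^{10|z|^2\langle\mathcal{M}\rangle}\big)^{1/2}\leq Ce^{C|z|^2|x|^2}.
\]
Applying \eqref{eq:lyap} also to $V^2$, we find, for $|\varphi|\leq V$ and small $|z|$,
\[
|P^z\varphi(x)|\leq C\exp\Big(\big(\tfrac\gamma8e^{-\gamma}+C|z|^2\big)|x|^2\Big)\leq CV(x).
\]
Thus $P^z$ is uniformly bounded on $\mathcal{V}$ for $z$ in a disc, and each function $z\mapsto P^z\varphi(x)$ is holomorphic. By Cauchy's formula, $z\mapsto P^z$ is holomorphic in operator norm. For real $z$, Girsanov's theorem identifies $P^z$ with the time-one transition operator for the drift $b+zH$.

By Harris' theorem, $1$ is an isolated, algebraically simple eigenvalue of $P^0$. On a smaller disc, the Riesz projection $\Pi^z$ of $P^z$ associated with a small circle about $1$ is holomorphic, uniformly bounded and of rank one \cite[Chapter VII]{Kato}. For real $z$ we have $P^z1=1$, so the range of $\Pi^z$ consists of the constants.

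For small real $z$, the drift $b+zH$ is dissipative with constant $\gamma/2$. Hence $\varphi\mapsto\int\varphi p^z\td x$ is a bounded functional on $\mathcal{V}$. It is invariant under $P^z$, and therefore under $\Pi^z$. It follows that $\int\varphi p^z\td x=(\Pi^z\varphi)(0)$, and the right side is the required extension. \qed

\end{document}
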